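\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}

\title{Exact Optimality Gap and Higher-Order Policies for Arrival-Intensity Control of a Single-Server Queue\\ in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted arrival-intensity control problem of Xie and Yin for a single-server queue with impatient customers. They proved that the truncated diffusion-optimal feedback is asymptotically optimal among convergent sequences of feedback controls, and gave no rate. We prove that it is asymptotically optimal among all nonanticipating controls that keep the arrival rate at or below its nominal value $n$. We then measure its optimality gap, for a fixed running cost, a fixed patience distribution with a smooth positive density at the origin, and a truncation level that grows fast enough. If the normalized service time $v$ has finite variance, the gap is $O(\omega_n^2)$, where $\omega_n=\E[v^2\min(1,v/\sqrt n)]$. For the strictly convex costs of Xie and Yin, this order is exact whenever $\E v^3=\infty$. If $\E v^3<\infty$, then $n$ times the gap converges to an explicit constant, which for those costs is positive when the idleness penalty is at most the initial marginal saving in running cost. With five moments, one linear differential equation gives a corrected feedback with gap $O(n^{-2})$ for the same costs. With $2k+3$ moments, and under smoothness and growth conditions on the Legendre--Fenchel transform of the cost, $k$ such equations give a gap $O(n^{-k-1})$.
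\end{abstract}

\noindent\textbf{Keywords:} Arrival-intensity control, Offered waiting time, Optimality gap, Hamilton--Jacobi--Bellman equation, Corrected diffusion approximation

\noindent\textbf{MSC Classification:} (Primary) 60K25, 93E20, (Secondary) 90B22

\section{Introduction}

This paper asks how much is lost when a single-server queue with impatient customers is run with the policy that is optimal for its heavy-traffic limit. The model is that of Xie and Yin \cite{XY}. A manager observes the offered waiting time and can lower the arrival intensity, which saves running cost but leads to costly idleness. Our aim is to compare the diffusion policy with the exact optimum of the queue, to find the size of the difference, and to construct policies that reduce it.

\subsection{Motivation}

In \cite{XY}, the queueing control problem (QCP) with nominal arrival rate $n$ is approximated by a diffusion control problem (DCP), and the optimal feedback $u^*$ of the DCP is truncated to give a queueing policy $u_n^*$. The main result \cite[Section 4]{XY} is that the cost of $u_n^*$ converges to the value of the DCP and that no competing sequence has a smaller limit. The competitors are locally Lipschitz feedbacks that converge locally uniformly to a nonnegative, locally Lipschitz limit. This restriction comes from the weak convergence theorem of Lee and Weerasinghe \cite{LW}.

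That result leaves three questions open. It does not show that the optimal policies of the queues belong to the comparison class, so it does not identify the limit of the optimal costs. It gives no estimate of the loss at finite $n$. Finally, $u^*$ depends on the service distribution only through two moments, and one would like to know how to use further moments when they are available.

\subsection{Contributions}

First, we remove the convergence and feedback requirements on the competitors. Under the assumptions of \cite{XY} on the primitives, $u_n^*$ is asymptotically optimal among all nonnegative nonanticipating controls (Theorem~\ref{thm:AO}). Compact action sets with arbitrary continuous costs, such as finite menus, are also covered. For a fixed cost, Proposition~\ref{prop:neg} decides exactly when negative controls, which raise the arrival rate above $n$, give no advantage.

Second, we show that the optimality gap is quadratic in the approximation error. Suppose that the cost does not depend on $n$ and that the truncation level grows at a stated polynomial rate. Then the value of the DCP approximates the optimal cost within $O(\delta_n)$, where $\delta_n$ is explicit in the service and patience distributions, and the gap of $u_n^*$ is $O(\delta_n^2)$ (Theorem~\ref{thm:square}). Only two moments of the service time are needed.

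Third, for a fixed patience distribution that is smooth at the origin, we find the exact size of the gap (Theorem~\ref{thm:sharp}). If the third service moment is finite, the gap is $\Gamma(x)/n+o(1/n)$ for an explicit $\Gamma$. For the costs $C$ of \cite{XY}, $\Gamma$ is positive if the idleness penalty $p$ is at most $|C'(0)|$; for larger $p$ it is positive for all but at most one value of the third moment. If the third moment is infinite, the gap for these costs has exact order $\delta_n^2$. For these costs, therefore, the gap is $O(1/n)$ if and only if the third moment is finite.

Finally, in the same setting we improve the policy (Theorem~\ref{thm:high}). With five moments, a first correction has gap $O(n^{-2})$ for every cost in \cite{XY} and for every finite menu. With $2k+3$ moments and a smooth conjugate cost whose derivatives grow polynomially, the $k$th correction has gap $O(n^{-k-1})$.

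\subsection{Literature Review}

Rates for dynamic queueing control are usually obtained by inserting the diffusion value function into the generator of the queue. Ata and Gurvich \cite{AG} did this for many-server systems, Huang and Gurvich \cite{HG} for single-server queues in steady state, and Braverman, Gurvich and Huang \cite{BGH} for discounted Markov decision processes. The closest general result is that of Abeille, Bouchard and Croissant \cite{ABC}, for pure-jump processes on the line with a finite horizon, bounded jumps and compact actions. They bound both the value error and the gap of the diffusion policy by $O(n^{-\beta/2})$, where $\beta\le1$ is a H\"older exponent of the Hessian, and they construct correction terms. We use this generator comparison as a first step (Lemma~\ref{lem:res}). In our model it gives a gap $O(n^{-1/2})$ at best.

For static decisions, such as a number of servers, it is known that an asymptotic prescription can be an order more accurate than the approximation behind it, and that it can be refined by correction terms \cite{JLZ,Ran,SBJL}. Fleming \cite{Fle} studied related expansions for diffusions with small noise. In reinforcement learning, a margin or curvature condition makes the loss of a greedy policy quadratic in the error of the value estimate \cite{HKU,DW}; a basic tool there is the performance difference identity \cite{KL}. We use the same principle. The work here lies in establishing its hypotheses uniformly in $n$, with a reflecting boundary, unbounded actions and possibly heavy-tailed jumps, and in proving matching lower bounds. For this we combine renewal theory with the level-crossing method of Brill and Posner \cite{BP}.

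\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:DCP} describe the QCP and the DCP. Section~\ref{sec:AO} states the results on $u_n^*$, and Section~\ref{sec:high} constructs the corrected policies. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\textbf{Notation.} We write $\eps=n^{-1/2}$ and $w(x)=(1+x)^2$. The letters $K$ and $c$ denote positive constants, and $P(x)$ denotes a function of the form $K(1+x)^j$. These may change from line to line and do not depend on $n$. Estimates are asserted for all $n\ge n_0$, with $n_0$ independent of the state. A prime denotes the right derivative. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for large $n$.

\section{Stochastic Model}\label{sec:model}

\subsection{A Sequence of Queueing Systems}

In the $n$th system, customer $j$ arrives at time $t_j$ with service time $v_j/n$ and patience time $d_j^n$. The $v_j$ are copies of a random variable $v\ge0$. Put
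\[
m_i=\E v^i,\qquad \sigma^2=m_2,\qquad a=\sigma^2/2,\qquad h_n(x)=\eps^{-1}\Prob(d_1^n\le\eps x).
\]
Let $U\subset[0,\infty)$ be the action set and let $U_n=U\cap[0,\sqrt n]$. An \emph{admissible control} is a $U_n$-valued predictable process $u$, on any filtered probability space, such that the marked point process $(t_j,v_j,d_j^n)$ has compensator
\[
n(1-\eps u(t))\,dt\otimes\Prob(v\in\cdot)\otimes\Prob(d_1^n\in\cdot).
\]
Thus $u$ may depend on the entire past and on extra randomization. The offered waiting time and the cumulative idle time, both multiplied by $\sqrt n$, satisfy
\[
X_n(t)=x+\eps\sum_{t_j\le t}v_j\one_{\{\eps X_n(t_j-)<d_j^n\}}-\frac t\eps+L_n(t),\qquad
L_n(t)=\frac1\eps\int_0^t\one_{\{X_n(s)=0\}}\,ds .
\]
A \emph{feedback} is a Borel map $u:[0,\infty)\to U_n$, applied to $X_n(t-)$. Under a feedback, $X_n$ can be built by thinning a Poisson process and is strong Markov.

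\subsection{QCP Formulation}

For $\alpha,p>0$, the cost and the optimal cost are
\[
J_n(x,u)=\E\int_0^\infty e^{-\alpha t}\bigl(C_n(u(t))\,dt+p\,dL_n(t)\bigr),\qquad V_n(x)=\inf_uJ_n(x,u),
\]
where the infimum is over all admissible controls. The following assumption holds throughout.

\begin{assumption}\label{as:1}
We have $m_1=1$ and $m_2<\infty$, and $h_n(x)\to\theta x$ locally uniformly for some $\theta>0$. The functions $C_n,C:U\to[0,\infty)$ are continuous, and $C_n\to C$ locally uniformly. Either $U$ is compact and nonempty, or $U=[0,\infty)$ and $C$ is convex and nonincreasing.
\end{assumption}

We call the cost \emph{standard} if $U=[0,\infty)$, $C$ is twice continuously differentiable, $C'<0<C''$ and $C(\infty)=0$. These are the costs of \cite{XY}, whose examples are $c_0e^{-\beta u}$ and $c_0(1+\beta u)^{-r}$.

\subsection{Optimality Equation of the QCP}

Let $v^*$ have density $H(t)=\Prob(v>t)$ on $[0,\infty)$, so that $\E v^*=a$. Define
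\[
Df(x)=\frac{\E[f(x+\eps v)-f(x)]}{\eps}=\E f'(x+\eps v^*),\qquad Af=\frac{Df-f'}{\eps},
\]
\[
G^uf=Af-\beta_nDf,\qquad \beta_n=\beta_n(x,u)=u+h_n(x)-\eps uh_n(x).
\]
Customers who will be served arrive at rate $n(1-\eps\beta_n)$, and $0\le\beta_n\le1/\eps$ for $u\in U_n$. If $f'$ is locally Lipschitz, then
\begin{equation}\label{eq:taylor}
Af(x)=\eps^{-2}\,\E\int_0^{\eps v}(\eps v-s)f''(x+s)\,ds .
\end{equation}
Let $f$ be locally Lipschitz and right differentiable, with $|f|+|f'|$ bounded by a multiple of $w$. We call such an $f$ a \emph{test function}. For any stopping time $\tau\le\infty$, Dynkin's formula is
\begin{equation}\label{eq:dynkin}
\E\bigl[e^{-\alpha\tau}f(X_n(\tau))\bigr]=f(x)+\E\int_0^\tau e^{-\alpha t}\bigl[(G^{u(t)}-\alpha)f(X_n(t))\,dt+f'(0)\,dL_n(t)\bigr].
\end{equation}
Integrability follows from $m_2<\infty$ and the bound on the intensity. Since $X_n$ spends no time in null subsets of $(0,\infty)$, the derivative is needed there only almost everywhere.

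\begin{proposition}\label{prop:QCP}
For large $n$, $V_n$ is bounded, convex and nonincreasing, and
\begin{equation}\label{eq:QCP}
\min_{u\in U_n}\{G^uV_n(x)+C_n(u)\}=\alpha V_n(x)\quad(x\ge0),\qquad V_n'(0)=-p .
\end{equation}
The minimum is attained by a feedback $u_n^\circ$, and this feedback is optimal.
\end{proposition}

The proof is in Appendix~\ref{app:A}. The feedback $u_n^\circ(x)$ minimizes $C_n(u)-uy_n(x)$, where
\begin{equation}\label{eq:yn}
y_n=(1-\eps h_n)DV_n\in[-p,0].
\end{equation}

\section{Diffusion Control Problem (DCP)}\label{sec:DCP}

\subsection{Problem Formulation}

The DCP is to minimize $\E\int_0^\infty e^{-\alpha t}(C(u(t))\,dt+p\,dL(t))$ over progressively measurable, locally integrable, $U$-valued controls, where
\[
dX=-(u+\theta X)\,dt+\sigma\,dW+dL,\qquad X(0)=x,
\]
and $L$ reflects $X$ at zero. Following \cite{XY}, we use the Legendre--Fenchel transform
\[
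F(y)=\sup_{u\in U}\{uy-C(u)\},\qquad y\le0 .
\]
It is convex, nondecreasing, nonpositive and continuous. For $y<0$, the largest maximizer is $F'(y)$. Since $C\ge0$,
\begin{equation}\label{eq:Fprime}
0\le F'(y)\le|F(-p)|/|y|,\qquad -p\le y<0 .
\end{equation}
The loss from using action $u$ at slope $y$ is $B(y,u)=F(y)-uy+C(u)\ge0$.

\subsection{Analysis of the HJB Equation}

The Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{eq:HJB}
aQ''-F(Q')-\theta xQ'-\alpha Q=0,\qquad Q'(0)=-p .
\end{equation}
For standard costs, a bounded, decreasing, convex solution is constructed in \cite{XY}. We need further estimates, and Appendix~\ref{app:A} proves existence together with them.

\begin{theorem}\label{thm:HJB}
Equation \eqref{eq:HJB} has a bounded positive solution $Q\in C^2[0,\infty)$ with $-p\le Q'<0<Q''$. Put
\[
u^*=F'(Q'),\qquad b(x)=u^*(x)+\theta x,\qquad \nu=1+\alpha/\theta .
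\]
\begin{enumerate}[(i)]
\item $b|Q'|\le K$ and $bQ''\le(\alpha+\theta)|Q'|$. In particular, $Q'$ and $Q''$ tend to zero at infinity.
\item $Q''$ is Lipschitz, $-K|Q'|\le Q'''<0$, and $Q'''$ is bounded away from zero on compact sets.
\item $u^*(x)+1/|Q'(x)|\le K(1+x)^\nu$. Both $1/Q''(x)$ and the total variation of $Q'''$ on $[0,x]$ are at most $P(x)$.
\end{enumerate}
\end{theorem}

\subsection{Optimal Solution of the DCP}

The function $u^*$ is nondecreasing and right continuous. Let $X^*$ be the diffusion with generator $\cL f=af''-bf'$, reflected at zero. It\^o's formula for $e^{-\alpha t}Q(X(t))$ shows, as in \cite[Section 3.3]{XY}, that $Q$ is the value of the DCP and that $u^*$ is optimal.

The resolvent of the regular diffusion $X^*$ has a continuous, strictly positive density $g$:
\[
\cR R(x):=\E_x\int_0^\infty e^{-\alpha t}R(X^*(t))\,dt=\int_0^\infty g(x,z)R(z)\,dz .
\]
Indeed, $g(x,z)$ is a constant multiple of $f_+(x\wedge z)f_-(x\vee z)\exp(-\int_0^zb/a)$, where $f_+$ and $f_-$ are the increasing and decreasing fundamental solutions of $\cL f=\alpha f$ and $f_+'(0)=0$ \cite[Chapter II]{BS}.

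\begin{lemma}\label{lem:resolvent}
Let $R$ be Borel with $|R|\le K(1+x)^j$, and let $q=\cR R$. Then $q'$ is locally Lipschitz, $q'(0)=0$, and $(\cL-\alpha)q=-R$ almost everywhere. Moreover $|q|+|q'|\le K(1+x)^j$ and $|q''|\le P$.
\end{lemma}

\section{Asymptotic Optimality}\label{sec:AO}

Choose $\kappa_n\to\infty$ with $\kappa_n\le\sqrt n$ and $\sup_{U\cap[0,\kappa_n]}|C_n-C|\to0$. The policy of \cite{XY} and its optimality gap are
\[
u_n^*=u^*\wedge\kappa_n,\qquad \Delta_n(x)=J_n(x,u_n^*)-V_n(x).
\]
If $U$ is compact, then $u_n^*=u^*$ for large $n$. The results of this section are proved in Appendix~\ref{app:C}.

\begin{theorem}[Asymptotic optimality]\label{thm:AO}
Under Assumption~\ref{as:1}, $V_n\to Q$ and $\Delta_n\to0$ locally uniformly.
\end{theorem}

To state rates, define
\[
\omega_n=\E[v^2(\eps v\wedge1)],\qquad \eta_n=\sup_{x\ge0}\frac{|h_n(x)-\theta x|}{w(x)},\qquad \delta_n=\omega_n+\eta_n .
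\]
We have $c\eps\le\omega_n\to0$, and $\omega_n/\eps$ increases to $m_3\le\infty$.

\begin{assumption}\label{as:2}
$C_n=C$, $\eta_n\to0$, and $n^{(\alpha+\theta)/(2\alpha+4\theta)}\le\kappa_n\le\sqrt n$.
\end{assumption}

The exponent lies in $(1/4,1/2)$, so this is compatible with the requirement $\kappa_n=o(\sqrt n)$ of \cite{XY}.

\begin{theorem}[Quadratic gap]\label{thm:square}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for all $x\ge0$,
\[
|V_n(x)-Q(x)|+|V_n'(x)-Q'(x)|\le K\delta_nw(x),\qquad 0\le\Delta_n(x)\le\delta_n^2P(x).
\]
\end{theorem}

For exact asymptotics we fix the patience distribution.

\begin{assumption}[of order $k\ge1$]\label{as:3}
The law of $d_1^n$ does not depend on $n$, and
\[
\Prob(d_1^n\le t)=\theta t+\theta_1t^2+\dots+\theta_kt^{k+1}+O(t^{k+2}),\qquad t\downarrow0 .
\]
\end{assumption}

This implies $\eta_n\le K\eps$. When $m_3<\infty$, define
\begin{gather}
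R_1=\frac{m_3}{6}Q'''-abQ''+(\theta xu^*-\theta_1x^2)Q',\qquad Q_1=\cR R_1,\qquad \psi_1=Q_1'+aQ''-\theta xQ',\label{eq:Q1}\\
\Gamma(x)=\frac12\int_{(0,\infty)}g(x,z)\,\frac{\psi_1(z)^2}{Q''(z)}\,du^*(z).\label{eq:Gamma}
\end{gather}
Here $du^*$ is the Stieltjes measure of $u^*$.

\begin{theorem}[Exact gap]\label{thm:sharp}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, together with Assumption~\ref{as:3} of order one. Fix $x\ge0$.
\begin{enumerate}[(i)]
\item If $m_3<\infty$, then
\[
\sqrt n\,\bigl(V_n(x)-Q(x)\bigr)\to Q_1(x),\qquad n\,\Delta_n(x)\to\Gamma(x)<\infty .
\]
For a standard cost, $\Gamma(x)>0$ if $p\le|C'(0)|$. For a standard cost and any $p$, with $\sigma,\theta,\theta_1,\alpha$ fixed, $\Gamma(x)>0$ for all but at most one value of $m_3$.
\item If $m_3=\infty$ and the cost is standard, then
\[
Q(x)-V_n(x)\asymp\omega_n,\qquad \Delta_n(x)\asymp\omega_n^2 .
\]
\end{enumerate}
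\end{theorem}

\begin{example}[Heavy-tailed service times]
Suppose the cost is standard and $\Prob(v>t)\sim ct^{-\gamma}$ with $2<\gamma<3$. Then the value error has order $n^{-(\gamma-2)/2}$ and the gap has order $n^{-(\gamma-2)}$.
\end{example}

\begin{example}[Finite menus]
If $U$ is finite, then $u^*$ is a threshold policy and \eqref{eq:Gamma} is a sum over the thresholds. With three moments the gap is still $O(1/n)$, although $u^*$ is discontinuous.
\end{example}

The prelimit controls in \cite{XY} may be negative, provided that their negative parts vanish in the limit. Remark~\ref{rem:class} shows that Theorem~\ref{thm:AO} extends to such competitors. The next result describes what happens when negative values are allowed freely.

\begin{proposition}\label{prop:neg}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $U=[0,\infty)$, and extend $C$ to a continuous nonnegative function on $\mathbb R$. Let $V_n^\pm$ be the optimal cost over predictable controls that are bounded below and at most $\sqrt n$. If
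\begin{equation}\label{eq:neg}
C(u)+pu\ge\min_{u'\ge0}\{C(u')+pu'\}\qquad\text{for all }u<0,
\end{equation}
then $V_n^\pm=V_n$ for large $n$. Otherwise $\liminf_n(V_n(0)-V_n^\pm(0))>0$.
\end{proposition}

The examples in \cite{XY} extend $C$ linearly to $u<0$. For them, \eqref{eq:neg} is equivalent to $p\le|C'(0)|$.

\section{Higher-Order Policies}\label{sec:high}

The proof of Theorem~\ref{thm:sharp}(i) shows that the slope \eqref{eq:yn} is $Q'+\eps\psi_1+o(\eps)$. This suggests using $F'(Q'+\eps\psi_1)$ in place of $F'(Q')$. For further terms we require:
\begin{equation}\label{eq:smooth}
F\in C^\infty[-p,0),\text{ and each derivative of $F$ is $O(|y|^{-j})$ as $y\uparrow0$, for some $j$.}
\end{equation}
Both examples of \cite{XY} satisfy \eqref{eq:smooth} when $p\le|C'(0)|$.

Under \eqref{eq:smooth}, put $Q_0=Q$ and $\theta_0=\theta$, and substitute the formal series
\begin{equation}\label{eq:series}
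f=\sum_{j\ge0}\eps^jQ_j,\qquad Df=\sum_{i\ge0}\frac{\eps^im_{i+1}}{(i+1)!}f^{(i+1)},\qquad h_n=\sum_{i\ge0}\eps^i\theta_ix^{i+1}
\end{equation}
into
\[
\cH f:=Af-h_nDf-F\bigl((1-\eps h_n)Df\bigr)-\alpha f,
\]
expanding $F$ about $Q'$. For $j\ge1$, the coefficient of $\eps^j$ is $(\cL-\alpha)Q_j+R_j$. Here $R_j$ is a polynomial in $x$, in the $F^{(i)}(Q')$, and in the derivatives of $Q_0,\dots,Q_{j-1}$. It involves only $m_2,\dots,m_{j+2}$ and $\theta_0,\dots,\theta_j$. Define $Q_j=\cR R_j$ recursively, and let $\psi_j$ be the coefficient of $\eps^j$ in $(1-\eps h_n)Df$. For $j=1$ this gives \eqref{eq:Q1}, which makes sense without \eqref{eq:smooth}.

The $k$th corrected feedback is
\[
u_n^{(k)}(x)=
\begin{cases}
F'\Bigl(Q'(x)+\sum_{j=1}^k\eps^j\psi_j(x)\Bigr),&x\le(\log n)^2,\\
u_n^*(x),&x>(\log n)^2 .
\end{cases}
\]
It is computed from $Q$ and $k$ linear ordinary differential equations, none of which depends on $n$.

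\begin{theorem}[Higher-order optimality]\label{thm:high}
Let $k\ge1$ and $m_{2k+3}<\infty$. Let Assumptions~\ref{as:1} and~\ref{as:2} hold, together with Assumption~\ref{as:3} of order $k$. If $k=1$, suppose that $F'$ is Lipschitz on a right neighborhood of $-p$, as it is for every standard cost and every finite $U$. If $k\ge2$, suppose \eqref{eq:smooth}. Then $u_n^{(k)}$ is a feedback for large $n$, and, locally uniformly in $x$,
\[
V_n(x)=\sum_{j=0}^kn^{-j/2}Q_j(x)+O(n^{-(k+1)/2}),\qquad J_n(x,u_n^{(k)})-V_n(x)=O(n^{-k-1}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:D}.

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{as:2}, the loss of the diffusion policy is at most of the order of $\delta_n^2$, the square of the error bound for the diffusion value. For standard costs and a fixed smooth patience distribution, the loss is $O(1/n)$ exactly when the third service moment is finite. Further moments can be used to reduce it.

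Some questions remain. When $p>|C'(0)|$, we have not excluded one exceptional value of $m_3$ at which $\Gamma$ vanishes, and we have constructed only the first correction. We also do not claim that the moment conditions or the rates in Theorem~\ref{thm:high} are the best possible.

\appendix

\section{Proofs from Sections~\ref{sec:model} and~\ref{sec:DCP}}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:QCP}}

We use uniformization. For bounded continuous $f$, put
\[
Nf(x)=\min_{u\in U_n}\bigl\{C_n(u)+n(1-\eps\beta_n)\E f(x+\eps v)+n\eps\beta_nf(x)\bigr\}.
\]
This function is bounded and right continuous, and $N$ is $n$-Lipschitz in the supremum norm. Let $Tf$ solve
\[
(Tf)'=\eps\bigl(Nf-(\alpha+n)Tf\bigr),\qquad (\alpha+n)Tf(0)=Nf(0)+p/\eps .
\]
By variation of constants, $T$ is a contraction of modulus $n/(\alpha+n)$ on the bounded continuous functions. Its fixed point is bounded and Lipschitz and solves \eqref{eq:QCP}. By \eqref{eq:dynkin}, the fixed point is at most the cost of any admissible control. Equality holds for the feedback that selects the largest minimizer. Hence the fixed point is $V_n$.

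We use the following observation twice. If $f\ge0$ is bounded and
\begin{equation}\label{eq:iterate}
f(x)\le(1-\eps h_n(x))\,\E f(x+\eps v^*)\qquad\text{for all }x,
\end{equation}
then $f=0$. To see this, iterate along a random walk with steps $\eps v^*$. The walk tends to infinity, and $h_n$ is nondecreasing and not identically zero, so the product of the factors tends to zero.

Equation \eqref{eq:QCP} can be written as
\[
V_n'=\Phi(y_n)-\eps\alpha V_n,\qquad \Phi(y)=\min_{u\in U_n}\{(1-\eps u)y+\eps C_n(u)\},
\]
with $y_n=(1-\eps h_n)DV_n$. The function $\Phi$ is nondecreasing and $1$-Lipschitz, and $\Phi(0)=\eps\min_{U_n}C_n\le\eps\alpha V_n$. Thus $(V_n')^+\le y_n^+$, so $(V_n')^+$ satisfies \eqref{eq:iterate} and $V_n'\le0$.

Now fix $t>0$. Since $V_n$ is nonincreasing and $h_n$ is nondecreasing,
\[
V_n'(x)-V_n'(x+t)\le\bigl(y_n(x)-y_n(x+t)\bigr)^+\le(1-\eps h_n(x))\bigl(DV_n(x)-DV_n(x+t)\bigr)^+ .
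\]
So $(V_n'-V_n'(\cdot+t))^+$ satisfies \eqref{eq:iterate}, and $V_n$ is convex. \qed

\subsection{Proof of Theorem~\ref{thm:HJB}}

\emph{Existence.} Let $F_j$ be polynomials converging uniformly to $F$ on $[-p,0]$. Consider
\[
aY''=(F_j'(Y)+\theta x)Y'+(\alpha+\theta)Y,\qquad Y(0)=-p,\quad Y(j)=0 .
\]
The constants $-p$ and $0$ are ordered lower and upper solutions, and the right side grows linearly in $Y'$. Nagumo's theorem \cite[Chapter II]{DH} gives a solution $Y_j$ with values in $[-p,0]$. The equation excludes a negative interior local minimum, so $Y_j$ is nondecreasing.

Put $q_j=(aY_j'-F_j(Y_j)-\theta xY_j)/\alpha$. Then $q_j'=Y_j$. At some point of $[0,1]$ we have $0\le Y_j'\le p$, so $q_j$, $q_j'$ and $q_j''$ are bounded on compact sets, uniformly in $j$. A subsequence converges in $C^1_{\rm loc}$, and hence by the equation in $C^2_{\rm loc}$. The limit $Q$ solves \eqref{eq:HJB} and satisfies $-p\le Q'\le0\le Q''$. The equation gives $Q\ge0$, so $Q$ is bounded.

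Suppose that $Q'$ has a first zero $x_0$. Then $Q$ is constant on $[x_0,\infty)$ and $\alpha Q(x_0)=-F(0)$. For $x<x_0$,
\[
aQ''(x)\le\alpha\bigl(Q(x)-Q(x_0)\bigr)\le\alpha x_0|Q'(x)| .
\]
Gronwall's inequality gives $Q'(x_0)\ne0$, a contradiction. Thus $Q'<0$.

\emph{Estimates.} Equation \eqref{eq:HJB} reads $\alpha Q=aQ''+b|Q'|+C(u^*)$. Hence $Q''$ and $b|Q'|$ are bounded. Since $F$ is locally Lipschitz on $(-\infty,0)$, so is $Q''$ on $[0,\infty)$, and
\begin{equation}\label{eq:third}
aQ'''=bQ''-(\alpha+\theta)|Q'| .
\end{equation}
Write $I(x,z)=\exp(-\int_x^zb/a)$. Because $Q''$ is bounded, \eqref{eq:third} integrates to
\begin{equation}\label{eq:second}
aQ''(x)=(\alpha+\theta)\int_x^\infty|Q'(z)|I(x,z)\,dz>0 .
\end{equation}
Use $b(x)\le b(z)$ and integrate by parts to obtain
\[
b(x)Q''(x)\le(\alpha+\theta)\Bigl(|Q'(x)|-\int_x^\infty Q''(z)I(x,z)\,dz\Bigr).
\]
With \eqref{eq:third}, this proves (i) and (ii).

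From (i), $(\log|Q'|)'\ge-\nu/x$ and $u^*\le K/|Q'|$. This gives the first bound in (iii). Restricting \eqref{eq:second} to $[x,x+1]$ gives $Q''(x)\ge c|Q'(x+1)|/(1+b(x+1))$. Finally, $b$, $Q'$ and $Q''$ are monotone and bounded by $P$, so \eqref{eq:third} bounds the variation of $Q'''$. \qed

\subsection{Proof of Lemma~\ref{lem:resolvent}}

For large $K'$, the function $f=(1+x^2)^{j/2}+K'$ satisfies $f'(0)=0$ and $\cL f\le\alpha f/2$. It\^o's formula therefore gives $\cR|R|\le K(1+x)^j$. Differentiating the formula for $g$ gives the equation and the boundary condition. By the mean value theorem, there is $z\in[x,x+1]$ with $|q'(z)|\le K(1+x)^j$. The identity
\[
aq'(x)=aq'(z)I(x,z)+\int_x^z(R-\alpha q)(s)I(x,s)\,ds
\]
then bounds $q'$, and the equation bounds $q''$. \qed

\section{Estimates for the Queueing Systems}\label{app:B}

Put
\[
\zeta_n=\E[v^2;\eps v>1]\le\omega_n,\qquad \|\varphi\|_I=\int_I|\varphi|+\eps\sup_I|\varphi|
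\]
for an interval $I$. Let $T_M=\inf\{t:X_n(t)>M\}$, and let $S$ be the time of the first jump of $X_n$ that is larger than one. Since $G^u(x^2)\le\sigma^2$, formula \eqref{eq:dynkin} for $x^2+\sigma^2/\alpha$ gives, under any admissible control,
\begin{equation}\label{eq:lyap}
\E_x\int_0^\infty e^{-\alpha t}w(X_n(t))\,dt\le Kw(x),\qquad \E_xe^{-\alpha T_M}\le Kw(x)/M^2 .
\end{equation}

Let $\rho=\sum_{j\ge1}H^{*j}$ be the renewal density of $v^*$. The density $H$ is bounded, nonincreasing and integrable, and so it is directly Riemann integrable. By the renewal theorem \cite[Sections XI.1 and XI.3]{Fel},
\begin{equation}\label{eq:renewal}
\sup\rho<\infty,\qquad \rho(t)\to1/a\quad(t\to\infty).
\end{equation}
With $H_\eps=\eps^{-1}H(\cdot/\eps)$ and $\rho_\eps=\eps^{-1}\rho(\cdot/\eps)$, we have $\rho_\eps=H_\eps+H_\eps*\rho_\eps$.

\begin{lemma}[Occupation bounds]\label{lem:occ}
Consider feedbacks that are bounded on $[0,1]$ uniformly in $n$. Let $\mu_n^x(\cdot)=\E_x\int_0^\infty e^{-\alpha t}\one_{\{X_n(t)\in\cdot\}}dt$.
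\begin{enumerate}[(i)]
\item $\mu_n^x(\{0\})\le K\eps$, and on $(0,\infty)$ the measure $\mu_n^x$ has a density $g_n(x,\cdot)\le K(1+x)$.
\item For Borel $\varphi\ge0$,
\[
\E_x\int_0^Se^{-\alpha t}\varphi(X_n(t))\,dt\le K\eps\varphi(0)+K\int_0^\infty(1+x+z)e^{-c(z-x)^+}\varphi(z)\,dz .
\]
In particular, if $\|\varphi\|_{[0,z]}\le dP(z)$ for all $z$, the left side is at most $dP(x)$.
\item $\E_x[e^{-\alpha S}w(X_n(S))]\le K\zeta_nw(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $f(z)=((1-z)^+)^2$, the function $G^uf$ is bounded uniformly in $n$, and $f'(0)=-2$. So \eqref{eq:dynkin} gives $\pi_n:=\mu_n^x(\{0\})\le K\eps$.

Next apply \eqref{eq:dynkin} to $f(z)=\int_0^z\varphi$, where $\varphi$ is continuous with compact support in $(0,\infty)$. By Fubini's theorem, $\mu_n^x$ has a density $g_n=g_n(x,\cdot)$ on $(0,\infty)$, which satisfies the level-crossing equation
\begin{gather*}
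g_n=\pi_nH_\eps+H_\eps*g_n+\eps s_n,\\
s_n(z)=\one_{\{z<x\}}-\alpha\mu_n^x((z,\infty))-\int_{[0,z]}H_\eps(z-y)\beta_n(y,u(y))\,\mu_n^x(dy).
\end{gather*}
Solving this renewal equation gives
\begin{equation}\label{eq:density}
g_n(z)=\frac{\pi_n}{\eps}\rho\Bigl(\frac z\eps\Bigr)+\eps s_n(z)+\int_0^z\rho\Bigl(\frac{z-y}{\eps}\Bigr)s_n(y)\,dy .
\end{equation}
The bound follows from $s_n\le\one_{[0,x)}$ and \eqref{eq:renewal}.

(ii) Let $f(z)=\cosh(cz)$ with $ac^2e^c\le\alpha$. The generator of $X_n$ killed at $S$, applied to $f$, is at most
\[
\eps^{-2}\E\bigl[f(z+\eps v)-f(z)-\eps vf'(z);\,\eps v\le1\bigr]\le\alpha f(z).
\]
Optional stopping gives $\E_x[e^{-\alpha T_M};T_M<S]\le2e^{-c(M-x)}$ for $M\ge x$. On this event $X_n(T_M)\le M+1$. By the strong Markov property and (i), the occupation density before $S$ is at most $K(1+M)e^{-c(M-x)}$ on $(M,M+1]$. Take $M=x,x+1,\dots$, and use (i) on $[0,x]$.

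(iii) By the compensation formula, the expectation is at most
\[
n\int\E[w(z+\eps v);\eps v>1]\,\mu_n^x(dz)\le K\zeta_n\int w\,d\mu_n^x .
\]
Now use \eqref{eq:lyap}.
\end{proof}

\begin{lemma}[Gradient bound]\label{lem:grad}
Let $u$ be a feedback, and let $f$ be a test function with $|f|\le\Lambda w$. Suppose that $(G^u-\alpha)f\ge-\varphi$ on $I=[x,x+1]$, where $\varphi\ge0$ is bounded and Borel. Then
\begin{equation}\label{eq:grad}
f'(x)\le K\Bigl(\|\varphi\|_I+\sup_{[x,x+2]}|f|+\Lambda\zeta_nw(x)\Bigr).
\end{equation}
Also, $|Df(x)|\le\sup_I|f'|+K\Lambda\eps\zeta_nw(x)$.
\end{lemma}

\begin{proof}
Start $X_n$ at $y\in(x,x+1)$, and let $\tau$ be its exit time from $(x,x+1]$. There are no downward jumps, so either $X_n(\tau)=x$ or $X_n(\tau)>x+1$.

Extend $\varphi$ by zero, and define $\xi$ on $[x,\infty)$ by
\[
\xi(x)=0,\qquad \xi'(z)=\eps\varphi(z)+\int_0^\infty\rho(s/\eps)\varphi(z+s)\,ds .
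\]
Then $0\le\xi'\le K\|\varphi\|_I$. The renewal equation for $\rho_\eps$ gives $D\xi=\xi'-\eps\varphi$, that is, $A\xi=-\varphi$. Since $\beta_n\ge0$, we have $(G^u-\alpha)\xi\le-\varphi$. By \eqref{eq:dynkin},
\[
\E_y\int_0^\tau e^{-\alpha t}\varphi(X_n(t))\,dt\le\xi(y)\le K\|\varphi\|_I(y-x).
\]
The same bound for $\one_I$ gives $\bar\tau:=\E_y\int_0^\tau e^{-\alpha t}dt\le K(y-x)$. The function $z\mapsto z-x$ gives $\E_y[e^{-\alpha\tau};X_n(\tau)>x+1]\le y-x$. An exit above $x+2$ requires a jump larger than one, so
\[
\E_y\bigl[e^{-\alpha\tau}|f(X_n(\tau))|;X_n(\tau)>x+2\bigr]\le\Lambda\bar\tau\,n\,\E[w(x+1+\eps v);\eps v>1]\le K\Lambda\zeta_nw(x)\bar\tau .
\]
Formula \eqref{eq:dynkin} for $f$ yields
\[
f(y)-f(x)\le\E_y\int_0^\tau e^{-\alpha t}\varphi(X_n(t))\,dt+\E_y\bigl[e^{-\alpha\tau}(f(X_n(\tau))-f(x))\bigr]+\alpha|f(x)|\bar\tau .
\]
Insert the preceding bounds, divide by $y-x$, and let $y\downarrow x$. This proves \eqref{eq:grad}. The bound on $Df$ follows by splitting its definition according to whether $\eps v\le1$.
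\end{proof}

\begin{lemma}[Margin bound]\label{lem:margin}
Let $\tilde y$ be Lipschitz on $[0,z]$ with $\tilde y'\ge\lambda>0$ almost everywhere. Let $y$ be Borel with $|y-\tilde y|\le d$, and suppose that $y_+:=\tilde y(z)+d<0$. Then
\[
\sup_{[0,z]}B(y,F'(\tilde y))\le dF'(y_+),\qquad \int_0^zB\bigl(y(s),F'(\tilde y(s))\bigr)\,ds\le\frac{d^2}{\lambda}F'(y_+).
\]
\end{lemma}

\begin{proof}
Since $F'(\tilde y)$ is a maximizer at $\tilde y$,
\begin{equation}\label{eq:bregman}
B(y,F'(\tilde y))=F(y)-F(\tilde y)-F'(\tilde y)(y-\tilde y)=\int_{(y\wedge\tilde y,\,y\vee\tilde y]}|y-t|\,dF'(t).
\end{equation}
This is at most $\int_{(-\infty,y_+]}(d-|t-\tilde y|)^+\,dF'(t)$. The measure has mass at most $F'(y_+)$. For each $t$, we have $\int_0^z(d-|t-\tilde y(s)|)^+ds\le d^2/\lambda$.
\end{proof}

\section{Proofs from Section~\ref{sec:AO}}\label{app:C}

Write $G^*=G^{u_n^*}$, and put
\[
\bar y_n=(1-\eps h_n)DQ\in[Q',0],\qquad r_n^0=AQ-aQ''-h_nDQ+\theta xQ' .
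\]
By \eqref{eq:HJB}, for every action $u$,
\begin{equation}\label{eq:ident}
G^uQ+C_n(u)-\alpha Q=r_n^0+F(Q')-u\bar y_n+C_n(u).
\end{equation}
The function $Q''$ is bounded, Lipschitz and decreasing. Hence, using \eqref{eq:taylor},
\begin{equation}\label{eq:AQ}
|AQ-aQ''|\le K\omega_n,\qquad 0\le DQ-Q'\le\eps aQ'' .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:AO}}

Fix $M$. By \eqref{eq:AQ}, $r_n^0\to0$ and $\bar y_n\to Q'$ uniformly on $[0,M]$, and $Q'\le Q'(M)<0$ there. Thus $F(Q')-u\bar y_n\ge0$ on $[0,M]$ for large $n$ and all $u$ above a level depending only on $M$. Below that level, $C_n\to C$ uniformly. It follows that \eqref{eq:ident} is at least $-o(1)$, uniformly on $[0,M]\times U_n$. By \eqref{eq:dynkin} at $T_M$ and \eqref{eq:lyap},
\[
V_n(x)\ge Q(x)-o(1)-Kw(x)/M^2,\qquad x\le M .
\]

For $u=u_n^*(x)$, the expression \eqref{eq:ident} tends to zero uniformly on $[0,M]$. Also $J_n(\cdot,u_n^*)\le K$, by Lemma~\ref{lem:occ}(i), the boundedness of $C$ and the choice of $\kappa_n$. The strong Markov property at $T_M$ gives
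\[
J_n(x,u_n^*)\le Q(x)+o(1)+Kw(x)/M^2,\qquad x\le M .
\]
Let $n\to\infty$ and then $M\to\infty$. \qed

\begin{remark}\label{rem:class}
Suppose, as in \cite{XY}, that $U=[0,\infty)$ and that $C_n$ converges locally uniformly on $\mathbb R$ to a continuous extension of $C$. The lower bound uses the control only before $T_M$. If $u\ge-o(1)$ there, then \eqref{eq:ident} is still at least $-o(1)$, and $G^u(x^2)\le\sigma^2+o(1)$ on $[0,M]$. So the lower bound also holds for such controls, which include the competing sequences of \cite{XY}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:square}}

From now on Assumption~\ref{as:2} holds. In particular, $h_n\le Kw$.

\begin{lemma}\label{lem:res}
For all $u\in U_n$, we have $G^uQ+C(u)-\alpha Q\ge-K\delta_nw$. The residual $r_n:=G^*Q+C(u_n^*)-\alpha Q$ satisfies $|r_n|\le K\delta_nw$.
\end{lemma}

\begin{proof}
Since $xQ''$ is bounded, \eqref{eq:AQ} gives $|r_n^0|\le K\delta_nw$. The function $F(Q')$ has the bounded derivative $u^*Q''$. By convexity and Jensen's inequality,
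\[
F(\bar y_n)\le F(DQ)+\eps h_n|F(-p)|\le\E F(Q'(x+\eps v^*))+K\eps w\le F(Q')+K\eps w .
\]
As $C(u)-u\bar y_n\ge-F(\bar y_n)$, the lower bound follows from \eqref{eq:ident}. Because $\bar y_n\ge Q'$, we also have
\begin{equation}\label{eq:upper}
G^uQ+C(u)-\alpha Q\le K\delta_nw+B(Q',u).
\end{equation}

It remains to bound $B(Q'(x),u_n^*(x))$. This vanishes unless $U=[0,\infty)$ and $u^*(x)>\kappa_n$. In that case let $x_n=\inf\{z:u^*(z)>\kappa_n\}$, which is positive for large $n$. The level $\kappa_n$ lies between $u^*(x_n-)$ and $u^*(x_n)$, and both are maximizers at the slope $Q'(x_n)$. By convexity of $C$, $B(Q'(x_n),\kappa_n)=0$. For $z\ge x_n$, Theorem~\ref{thm:HJB}(i) gives
\[
\frac{d}{dz}B(Q'(z),\kappa_n)=(u^*-\kappa_n)Q''\le K|Q'|\le K/\kappa_n .
\]
Since $\kappa_n<u^*(x)\le K(1+x)^\nu$, we obtain
\[
B(Q'(x),\kappa_n)\le Kx/\kappa_n\le K\kappa_n^{-1-1/\nu}w(x)\le K\eps w(x).
\]
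The last step uses the lower bound on $\kappa_n$.
\end{proof}

By Lemma~\ref{lem:res}, \eqref{eq:dynkin} and \eqref{eq:lyap},
\begin{equation}\label{eq:first}
|V_n-Q|+\Delta_n\le K\delta_nw .
\end{equation}
For a feedback $u$, put $B_n^u=G^uV_n+C(u)-\alpha V_n$. By \eqref{eq:QCP} and \eqref{eq:yn},
\begin{equation}\label{eq:Bn}
0\le B_n^u\le B(y_n,u)\le K(1+u).
\end{equation}
The middle inequality is an equality wherever $y_n<0$ and $F'(y_n)\le\sqrt n$. Formula \eqref{eq:dynkin} gives the performance difference identity
\begin{equation}\label{eq:perf}
\begin{split}
J_n(x,u)-V_n(x)&=\int B_n^u\,d\mu_n^x\\
&=\E_x\int_0^Se^{-\alpha t}B_n^u(X_n(t))\,dt+\E_x\bigl[e^{-\alpha S}(J_n(\cdot,u)-V_n)(X_n(S))\bigr].
\end{split}
\end{equation}
Write $B_n$ for $B_n^{u_n^*}$.

Let $Z=V_n-Q$. By Lemma~\ref{lem:res},
\[
(G^*-\alpha)Z=B_n-r_n\ge-K\delta_nw,\qquad (G^{u_n^\circ}-\alpha)(-Z)\ge-K\delta_nw .
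\]
Lemma~\ref{lem:grad}, applied to $Z$ and to $-Z$, gives $|Z'|+|DZ|\le K\delta_nw$. This proves the first assertion of the theorem. With \eqref{eq:AQ}, it also gives a constant $K_1$ such that
\begin{equation}\label{eq:slope}
|y_n-Q'|\le K_1\delta_nw .
\end{equation}

We claim that, for all $z\ge0$,
\begin{equation}\label{eq:Bbound}
\sup_{[0,z]}B_n\le\delta_nP(z),\qquad \|B_n\|_{[0,z]}\le\delta_n^2P(z).
\end{equation}
Suppose first that $K_1\delta_nw(z)\le|Q'(z)|/2$ and $u^*(z)\le\kappa_n$. Apply Lemma~\ref{lem:margin} with $\tilde y=Q'$, $y=y_n$, $\lambda=Q''(z)$ and $d=K_1\delta_nw(z)$. By \eqref{eq:Fprime} and Theorem~\ref{thm:HJB}(iii), both $F'(y_+)$ and $1/\lambda$ are at most $P(z)$. Since $\eps\le K\delta_n$, the claim follows. If either condition fails, then $\delta_nP(z)\ge1$ for a suitable $P$, by Theorem~\ref{thm:HJB}(iii) and $\kappa_n\ge n^{1/4}$. The claim then follows from the bound $B_n\le P$ in \eqref{eq:Bn}.

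Insert \eqref{eq:Bbound} and \eqref{eq:first} into \eqref{eq:perf}. Lemma~\ref{lem:occ} gives
\[
\Delta_n(x)\le\delta_n^2P(x)+K\delta_n\zeta_nw(x)\le\delta_n^2P(x).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Both parts follow from one limit result.

\begin{proposition}\label{prop:limit}
Suppose that, along a subsequence, $d_n\to0$, $\delta_n\le Kd_n$, $\eps/d_n\to\chi$, and $r_n/d_n\to R$ pointwise. Put
\[
q=\cR R,\qquad \psi=q'+\chi(aQ''-\theta xQ'),
\]
and let $\Gamma_\psi$ be given by \eqref{eq:Gamma} with $\psi$ in place of $\psi_1$. Then, along that subsequence,
\[
(V_n(x)-Q(x))/d_n\to q(x),\qquad \liminf_n\Delta_n(x)/d_n^2\ge\Gamma_\psi(x).
\]
If also $\zeta_n=o(d_n)$, then $\Delta_n(x)/d_n^2\to\Gamma_\psi(x)<\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: the generators.} Let $|\varphi|\le Kw$ and $f=\cR\varphi$. Split \eqref{eq:taylor} at $\eps v=1$. On $\{\eps v>1\}$ the inner integral equals $f(x+\eps v)-f(x)-\eps vf'(x)$, and $|f|+|f'|\le Kw$. Hence $|Af|\le P$ and
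\begin{equation}\label{eq:L1}
\int_0^z|Af-af''|\le\eps^{-2}\E\Bigl[\int_0^{\eps v}(\eps v-s)\|f''(\cdot+s)-f''\|_{L^1[0,z]}\,ds;\ \eps v\le1\Bigr]+\zeta_nP(z).
\end{equation}
The right side tends to zero, by continuity of translations in $L^1$ and dominated convergence. Also $Df=f'+\eps Af$, and $\beta_n(\cdot,u_n^*)\to b$ locally uniformly. Thus
\begin{equation}\label{eq:gen}
|G^*f|\le P,\qquad (G^*-\alpha)f\to-\varphi\quad\text{in }L^1_{\rm loc}.
\end{equation}

\emph{Step 2: the slopes.} By Lemma~\ref{lem:res}, $|R|\le Kw$. Put $Z_n=(V_n-Q)/d_n-q$. Then $|Z_n|\le Kw$, $Z_n'(0)=0$, and
\[
(G^*-\alpha)Z_n=(B_n-r_n)/d_n-(G^*-\alpha)q .
\]
By \eqref{eq:Bbound} and \eqref{eq:gen}, the right side is bounded by $P$ and tends to zero in $L^1_{\rm loc}$. Formula \eqref{eq:dynkin} at $S$ and Lemma~\ref{lem:occ} show that $Z_n\to0$ locally uniformly. Lemma~\ref{lem:grad} for $\pm Z_n$ gives the same for $Z_n'$ and $DZ_n$. Therefore, locally uniformly,
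\begin{equation}\label{eq:slopelimit}
y_n=(1-\eps h_n)(DQ+d_nDq+d_nDZ_n)=Q'+d_n\psi+o(d_n).
\end{equation}

\emph{Step 3: the densities.} Fix $x$ and use the feedback $u_n^*$. Let $\varphi$ be continuous with compact support, and apply \eqref{eq:dynkin} at $S$ to $\cR\varphi$. By \eqref{eq:gen} and Lemma~\ref{lem:occ}, $\int\varphi\,d\mu_n^x\to\cR\varphi(x)$.

By Lemma~\ref{lem:occ}(i), the functions $s_n$ in \eqref{eq:density} are bounded on compact sets, uniformly in $n$. So \eqref{eq:renewal} gives
\[
g_n(x,z)-\frac1a\Bigl(\frac{\pi_n}{\eps}+\int_0^zs_n(y)\,dy\Bigr)\to0
\]
uniformly for $z$ in compact subsets of $(0,\infty)$. The subtracted functions are locally bounded and locally Lipschitz, uniformly in $n$. The weak convergence just proved identifies all their limit points. Hence $g_n(x,\cdot)\to g(x,\cdot)$ uniformly on compact subsets of $(0,\infty)$.

\emph{Step 4: the gap.} Let $M>0$ be a continuity point of $u^*$. By \eqref{eq:yn} and \eqref{eq:slopelimit}, on $[0,M]$ we can write
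\[
y_n(z)=Q'(z+d_nl_n(z)),\qquad z+d_nl_n(z)\ge0,
\]
where $l_n\to l:=\psi/Q''$ uniformly. For large $n$ we have $B_n=B(y_n,u^*)$ there. By \eqref{eq:bregman},
\[
B_n(z)=\int_{I_n(z)}\bigl|Q'(z+d_nl_n(z))-Q'(t)\bigr|\,du^*(t),
\]
where $I_n(z)$ is the left-open, right-closed interval between $z$ and $z+d_nl_n(z)$. Right continuity of $u^*$ gives $B_n(0)=o(d_n)$, so the atom of $\mu_n^x$ contributes $o(d_n^2)$.

In the remaining integral, exchange the order of integration and set $z=t-d_n\xi$. After division by $d_n^2$, the inner integrand is bounded and is supported in $|\xi|\le K$. For $t\in(0,M)$, Step 3 shows that the inner integral tends to
\[
g(x,t)Q''(t)\Bigl|\int_0^{l(t)}|l(t)-\xi|\,d\xi\Bigr|=\tfrac12g(x,t)Q''(t)l(t)^2 .
\]
For $t>M$ it is eventually zero. By bounded convergence,
\begin{equation}\label{eq:local}
d_n^{-2}\int_{[0,M]}B_n\,d\mu_n^x\to\frac12\int_{(0,M]}g(x,t)\frac{\psi(t)^2}{Q''(t)}\,du^*(t).
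\end{equation}
Since $B_n\ge0$, letting $M\to\infty$ proves the lower bound. Theorem~\ref{thm:square} then shows that $\Gamma_\psi(x)<\infty$.

For the upper bound, \eqref{eq:first}, \eqref{eq:perf}, \eqref{eq:Bbound} and Lemma~\ref{lem:occ} give, for $M\ge x$,
\[
\Delta_n(x)\le\int_{[0,M]}B_n\,d\mu_n^x+d_n^2P(M)e^{-c(M-x)}+Kd_n\zeta_nw(x).
\]
If $\zeta_n=o(d_n)$, use \eqref{eq:local} and let $M\to\infty$.
\end{proof}

We also need the following observation:
\begin{equation}\label{eq:nonzero}
\text{if $R<0$ is bounded and $R(\infty)=0$, then $(\cR R)'$ vanishes identically on no half-line.}
\end{equation}
Otherwise $\cR R$ would be a negative constant on that half-line. Lemma~\ref{lem:resolvent} would give $R=\alpha\cR R$ almost everywhere there, contrary to $R(\infty)=0$. Note also that, for a standard cost, $u^*$ is strictly increasing on the half-line $\{Q'\ge C'(0)\}$.

\begin{proof}[Proof of part (i)]
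Wherever $u_n^*=u^*$,
\begin{equation}\label{eq:rn}
r_n=(AQ-aQ'')-b(DQ-Q')-(\beta_n-b)DQ .
\end{equation}
Since $m_3<\infty$, dominated convergence in \eqref{eq:taylor} gives $(AQ-aQ'')/\eps\to m_3Q'''/6$. Also $(DQ-Q')/\eps\to aQ''$ and $(\beta_n-b)/\eps\to\theta_1x^2-\theta xu^*$. So $r_n/\eps\to R_1$. Moreover $\delta_n\le K\eps$ and $\zeta_n\le\eps\E[v^3;\eps v>1]=o(\eps)$. Proposition~\ref{prop:limit} with $d_n=\eps$ gives both limits.

Let the cost be standard. If $p\le|C'(0)|$, then $du^*$ charges every interval, and $\psi_1(0)=aQ''(0)>0$. Hence $\Gamma(x)>0$. For any $p$, the function $\psi_1$ is affine in $m_3$ with coefficient $(\cR Q''')'/6$. If $\Gamma(x)$ vanished for two values of $m_3$, this coefficient would vanish on a half-line, contrary to \eqref{eq:nonzero}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Here $\eps=o(\omega_n)$ and $\delta_n\asymp\omega_n$, so Theorem~\ref{thm:square} gives the upper bounds. By \eqref{eq:rn}, $r_n/\omega_n-\hat R_n\to0$ locally uniformly, where
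\[
\hat R_n(x)=\frac{1}{\eps^2\omega_n}\E\int_0^{\eps v}(\eps v-s)\bigl(Q''(x+s)-Q''(x)\bigr)\,ds .
\]
With $c(x)=\inf_{[x,x+1]}|Q'''|>0$, Theorem~\ref{thm:HJB} gives
\begin{gather}
c(x)(s\wedge1)\le Q''(x)-Q''(x+s)\le K\bigl(|Q'(x)|+Q''(x)\bigr)(s\wedge1),\notag\\
\|Q'''(\cdot+s)-Q'''\|_{L^1[0,z]}\le(s\wedge1)P(z).\label{eq:shift}
\end{gather}
For $t>0$, the integral $\int_0^t(t-s)(s\wedge1)\,ds$ lies between $t^2(t\wedge1)/6$ and $t^2(t\wedge1)/2$. It follows that
\[
-K(|Q'|+Q'')\le\hat R_n\le-c(\cdot)/6,
\]
and that the variation of $\hat R_n$ on $[0,z]$ is at most $P(z)$.

By Helly's theorem, every subsequence has a further subsequence along which $\hat R_n$ converges pointwise. The limit $R$ is bounded and negative, and $R(\infty)=0$. Apply Proposition~\ref{prop:limit} with $d_n=\omega_n$ and $\chi=0$. We have $\cR R(x)<0$, and $\Gamma_\psi(x)>0$ by \eqref{eq:nonzero}. As the original subsequence was arbitrary, both lower bounds follow.
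\end{proof}

\subsection{Proof of Proposition~\ref{prop:neg}}

Formula \eqref{eq:dynkin} remains valid for controls that are bounded below. Assume \eqref{eq:neg}, and let $u_0=u^*(0)$. For $u<0$, the bound $y_n\ge-p$ gives
\[
C(u)-uy_n\ge C(u)+pu\ge C(u_0)+pu_0\ge C(u_0)-u_0y_n .
\]
Thus $V_n$ solves \eqref{eq:QCP} with the negative actions included, and $V_n^\pm=V_n$.

Suppose that \eqref{eq:neg} fails at $u_-<0$, so that $B(-p,u_-)<0$. By \eqref{eq:slope}, there are $z,c>0$ such that, for large $n$,
\[
G^{u_-}V_n+C(u_-)-\alpha V_n\le B(y_n,u_-)\le-c\qquad\text{on }[0,z].
\]
Start at zero, use $u_-$ until $T_z$, and use $u_n^\circ$ afterwards. By \eqref{eq:dynkin}, the cost is at most $V_n(0)-c\bar\tau$, where $\bar\tau=\E\int_0^{T_z}e^{-\alpha t}dt$. The same formula for $x^2$ gives $z^2(1-\alpha\bar\tau)\le K\bar\tau$. So $\bar\tau$ is bounded away from zero. \qed

\section{Proof of Theorem~\ref{thm:high}}\label{app:D}

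Under the hypotheses, $\delta_n\le K\eps$ and $\zeta_n\le m_{2k+3}\eps^{2k+1}$. Put $\tilde y_j=Q'+\sum_{i=1}^j\eps^i\psi_i$.

By Theorem~\ref{thm:HJB}, $|R_1|\le Kw$, and $R_1$ has variation at most $P(z)$ on $[0,z]$. Lemma~\ref{lem:resolvent} gives $|Q_1|+|Q_1'|\le Kw$. The equation $aQ_1''=bQ_1'+\alpha Q_1-R_1$ shows that $Q_1''$ has variation at most $P(z)$ on $[0,z]$. In particular, $|\psi_1|+|\psi_1'|\le P$.

Under \eqref{eq:smooth}, each derivative of $F$ is bounded by $P(x)$ on $[-p,Q'(x)/2]$, by Theorem~\ref{thm:HJB}(iii). Differentiate the equations for $Q,Q_1,Q_2,\dots$ in turn and use Lemma~\ref{lem:resolvent}. This shows that every $Q_j$ and $\psi_j$ is smooth, with each derivative bounded by some $P$.

\begin{lemma}\label{lem:expand}
For $0\le j\le k$,
\begin{equation}\label{eq:Hj}
\Bigl|V_n-\sum_{i=0}^j\eps^iQ_i\Bigr|+|y_n-\tilde y_j|\le\eps^{j+1}P .
\end{equation}
\end{lemma}

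\begin{proof}
The case $j=0$ is \eqref{eq:first} and \eqref{eq:slope}. For $1\le j\le k$, we use the following fact. Suppose that a test function $Z$ satisfies
\begin{equation}\label{eq:Z}
Z'(0)=0,\qquad |Z|\le K\eps w,\qquad \|(G^*-\alpha)Z\|_{[0,z]}\le\eps^{j+1}P(z)\quad(z\ge0).
\end{equation}
Then $|Z|\le\eps^{j+1}P$, by \eqref{eq:dynkin} at $S$ and Lemma~\ref{lem:occ}. Lemma~\ref{lem:grad} for $\pm Z$ then gives $|DZ|\le\eps^{j+1}P$.

\emph{The case $j=1$.} Let $Z=V_n-Q-\eps Q_1$. The first two conditions in \eqref{eq:Z} hold. The function
\[
(G^*-\alpha)Z=B_n-r_n-\eps(G^*-\alpha)Q_1
\]
is bounded by $\eps P$. Almost everywhere it equals $B_n-(r_n-\eps R_1)-\eps(G^*-\cL)Q_1$. We show that its $L^1[0,z]$ norm is at most $\eps^2P(z)$.

We may assume $u^*(z)\le\kappa_n$, since otherwise $\eps P(z)\ge1$. The term $B_n$ is covered by \eqref{eq:Bbound}. Next,
\[
AQ-aQ''-\frac{\eps m_3}{6}Q'''=\frac{1}{2\eps^2}\E\int_0^{\eps v}(\eps v-s)^2\bigl(Q'''(\cdot+s)-Q'''\bigr)\,ds .
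\]
By \eqref{eq:shift}, its $L^1[0,z]$ norm is at most $\eps^2m_4P(z)$. We also have
\[
|DQ-Q'-\eps aQ''|\le K\eps^2,\qquad |\beta_n-b-\eps(\theta_1x^2-\theta xu^*)|\le\eps^2P .
\]
By \eqref{eq:rn}, this covers $r_n-\eps R_1$. Finally, \eqref{eq:L1} and the variation bound on $Q_1''$ give $\int_0^z|AQ_1-aQ_1''|\le\eps P(z)$, and $|\beta_nDQ_1-bQ_1'|\le\eps P$ on $[0,z]$. Thus \eqref{eq:Z} holds. Substituting in $y_n=(1-\eps h_n)(DQ+\eps DQ_1+DZ)$ gives \eqref{eq:Hj}.

\emph{The case $j\ge2$.} Assume \eqref{eq:Hj} for $j-1$. Let $\ell=\eps^{-\gamma}$, where $\gamma>0$ is so small that $\eps^{1/2}P(\ell)\to0$ for each of the finitely many $P$ that arise below in estimates on $[0,\ell]$. These $P$ do not depend on $\gamma$. Put
\[
\Psi=Q+\eps Q_1+\sum_{i=2}^j\eps^iQ_i(\cdot\wedge\ell),\qquad Z=V_n-\Psi,\qquad y_\Psi=(1-\eps h_n)D\Psi .
\]
The first two conditions in \eqref{eq:Z} hold, and $|\Psi|\le Kw$.

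Let $x\le\ell-1$. On $\{\eps v\le1\}$, expand $\Psi(x+\eps v)$ to degree $j+2$. On $\{\eps v>1\}$, both $\Psi(x+\eps v)$ and its Taylor polynomial are bounded by $(\eps v)^{j+3}P(x)$. Since $m_{j+3}<\infty$, the expansions of $A\Psi$, $D\Psi$ and $h_n$ given by \eqref{eq:series} hold through order $\eps^j$, with errors at most $\eps^{j+1}P$. In particular,
\[
|y_\Psi-\tilde y_j|\le\eps^{j+1}P .
\]
For large $n$, both $y_n(x)$ and $y_\Psi(x)$ lie in $[-p,Q'(x)/2]$. For the lower bound on $y_\Psi$, use $\psi_1(0)>0$ near the origin and the strict increase of $Q'$ elsewhere. Taylor expansion of $F$ and the definition of the $Q_i$ now give $|\cH\Psi|\le\eps^{j+1}P$.

On the same interval $u_n^*=u^*$ and $F'(y_n)\le\sqrt n$, so that $\cH V_n=0$. Hence
\[
(G^*-\alpha)Z=-\cH\Psi+F(y_n)-F(y_\Psi)-F'(Q')(y_n-y_\Psi).
\]
Both $y_n$ and $y_\Psi$ are within $\eps P$ of $Q'$, and $|y_n-y_\Psi|\le\eps^jP$ by the induction hypothesis. Thus $|(G^*-\alpha)Z|\le\eps^{j+1}P$ on $[0,\ell-1]$.

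For $x>\ell-1$, we have $\eps(1+x)^{1/\gamma}\ge1$. The crude bound $|(G^*-\alpha)Z|\le\eps^{-2}P$ therefore gives the same estimate with a larger $P$. So \eqref{eq:Z} holds, and \eqref{eq:Hj} follows on $[0,\ell-1]$. For larger $x$, it follows in the same way from the crude bound $P$ on its left side.
\end{proof}

The lemma proves the expansion of $V_n$. For the gap, write $\tilde u=u_n^{(k)}$, $M_n=(\log n)^2$ and $\tilde\Delta_n=J_n(\cdot,\tilde u)-V_n$. Since $\eps P(M_n)\to0$ and $\psi_1(0)>0$, for large $n$ we have
\[
-p\le\tilde y_k\le\tfrac34Q',\qquad \tilde y_k'\ge\tfrac12Q''\qquad\text{on }[0,M_n].
\]
By \eqref{eq:Fprime}, $\tilde u\le P$ everywhere and $\tilde u\le\sqrt n$. So $\tilde u$ is a feedback, and Lemma~\ref{lem:occ} applies to it.

We first need a rough bound on $\tilde\Delta_n$. Lemma~\ref{lem:margin}, with $\tilde y=\tilde y_k$ and $y=Q'$, gives $\|B(Q',\tilde u)\|_{[0,M_n]}\le\eps^2P(M_n)\le K\eps$. Use \eqref{eq:upper} on $[0,M_n]$ and Lemma~\ref{lem:res} beyond it. By \eqref{eq:dynkin}, \eqref{eq:lyap} and Lemma~\ref{lem:occ}(i), $J_n(\cdot,\tilde u)\le Q+K\eps w$. With \eqref{eq:first}, this gives $\tilde\Delta_n\le K\eps w$.

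Now let $x$ range over a compact set, and consider \eqref{eq:perf} for $\tilde u$. By Lemma~\ref{lem:occ}(iii), the term at time $S$ is at most $K\eps\zeta_n\le K\eps^{2k+2}$. We bound the integral up to $S$ by Lemma~\ref{lem:occ}(ii), in three parts.
\begin{enumerate}[(i)]
\item For $z\le M_n$, Lemma~\ref{lem:expand} and Lemma~\ref{lem:margin}, with $d=\eps^{k+1}P(z)$, give $\int_0^zB_n^{\tilde u}\le\eps^{2k+2}P(z)$. So $(0,M_n]$ contributes $O(\eps^{2k+2})$.
\item The slopes $y_n(0)$ and $\tilde y_k(0)$ differ by $O(\eps^{k+1})$. They lie in a right neighborhood of $-p$ on which $F'$ is Lipschitz. By \eqref{eq:bregman}, $B_n^{\tilde u}(0)\le K\eps^{2k+2}$.
\item Since $B_n^{\tilde u}\le P$, the interval $(M_n,\infty)$ contributes at most $P(M_n)e^{-cM_n}$. This is smaller than every power of $\eps$.
\end{enumerate}
Therefore $\tilde\Delta_n(x)\le K\eps^{2k+2}=Kn^{-k-1}$. \qed

\end{document}
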